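\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algpseudocode,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathscr{U}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hsol}{\widehat{\mathrm{sol}}}

\title{The Efficiency Horizon of Repeated Retraining in Single and Multi-Player Performative Prediction: Method and Exact Minimax Risk}
\author{Claude}
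\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction, the $t$-th iterate $\theta_t$ of repeated retraining is estimated from $t$ deployments with $N$ observations each. Zhang, Hou and Zhang showed that Empirical Repeated Retraining (ERR) is efficient for this task. Their theorem fixes $t$, excludes trajectories that have reached the stable point, and compares ERR with regular estimators whose deployments follow the population trajectory. We determine the exact local asymptotic minimax risk over all estimators and all adaptive deployment rules, and we let $t$ grow with $N$. The answer changes at $t_*=\log N/(2s\log(1/\rho))$, where $s>1$ is the smoothness of the retraining map and $\rho>0$ is the spectral radius of its Jacobian at the stable point. Before $t_*$, ERR is minimax with the exact constant. After $t_*$, ERR has the wrong rate, and the optimal covariance is $\Sigma_{PS}/(NF)$. Here $\Sigma_{PS}$ is the efficient covariance for the stable point and $F=\min\{t,\frac{s}{s-1}(t-t_*)\}$. Under a nondegeneracy condition, the transition takes a bounded number of rounds, and one new procedure attains the bound on both sides without knowing $\rho$.
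\end{abstract}

\section{Introduction}

A prediction is \textit{performative} when acting on it changes the population being predicted \cite{perdomo}. A deployed parameter $\theta$ then generates its own data distribution $\D(\theta)$. When several learners serve one population, $\theta$ collects all their parameters, and each learner's data respond to all of them \cite{narang}.

Consider insurers that revise their premiums once a year. Each revision changes who buys which policy, and therefore changes the claims used in the next revision. With unlimited data the premiums would follow the \textit{repeated retraining} trajectory
\[
\theta_{j+1}=f(\theta_j),
\]
where $f(\theta)$ is the equilibrium of the static game played on $\D(\theta)$. Under weak feedback this trajectory converges to the performatively stable point $\theta_{PS}$. With $N$ observations per year, $\theta_t$ has to be estimated.

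The natural estimator is \textit{Empirical Repeated Retraining} (ERR), which deploys the current estimate, refits on the new data, and repeats. The main stability theorem of Zhang, Hou and Zhang \cite[Theorem 1]{zhz} states that $\sqrt N(\hat\theta_t-\theta_t)$ converges to $\mathsf N(0,\Sigma_t)$ and that $\Sigma_t$ is the semiparametric efficiency bound. The efficiency statement has four restrictions. The horizon $t$ is fixed, $\theta_{t-1}\ne\theta_{PS}$, competitors are regular, and their deployments converge to $\theta_0,\dots,\theta_{t-1}$.

These restrictions matter because $\theta_j$ approaches $\theta_{PS}$ geometrically. After a few rounds, successive deployments induce almost the same distribution, so their data might be pooled. A learner might also leave the trajectory and deploy somewhere more informative. We determine when these options help and by how much.

\subsection{Overview of our results}

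We keep the sampling protocol of \cite{zhz}: there are $t$ rounds, each with one deployment and $N$ observations per player. The deployments and the final estimator are arbitrary. Suppose $f$ is H\"older smooth of order $s>1$, and let $\rho$ be the spectral radius of $\nabla f(\theta_{PS})$. When $\rho>0$, define the \textit{efficiency horizon} and the number of \textit{free rounds} by
\begin{equation}\label{eq:horizon}
t_*=\frac{\log N}{2s\log(1/\rho)},\qquad F=\min\Big\{t,\ \frac{s}{s-1}(t-t_*)\Big\}.
\end{equation}

\begin{theorem}[Stability, informal]
The local minimax mean squared error for $\theta_t$, over all procedures, is asymptotic to
\[
\frac{\tr\Sigma_t}{N}\quad\text{before } t_*,\qquad\qquad \frac{\tr\Sigma_{PS}}{NF}\quad\text{after } t_*,
\]
where $\Sigma_{PS}$ is the efficient covariance for $\theta_{PS}$. The first formula holds for every fixed $t$, including when $\theta_{t-1}=\theta_{PS}$. For a nondegenerate trajectory, ``before'' and ``after'' mean $t-t_*\to-\infty$ and $t-t_*\to+\infty$, and a single procedure attains both formulas.
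\end{theorem}

The formal statement is Theorem~\ref{thm:main}. For nondegenerate trajectories it replaces the condition $\theta_{t-1}\ne\theta_{PS}$ by a sharp one. ERR is efficient when
\[
\sqrt N\,\|\theta_{t-1}-\theta_{PS}\|^s\to\infty,
\]
and it loses an unbounded factor when this quantity tends to zero.

The formula for $F$ comes from counting rounds. A change of $f$ confined to a neighborhood of $\theta_j$ can have height of order $\rho^{sj}$, and it moves $\theta_t$ by about $\rho^{t+(s-1)j}$. If this exceeds $N^{-1/2}$, an accurate procedure must spend a round near $\theta_j$. Before $t_*$ this uses up all $t$ rounds. After $t_*$ it leaves $F$ rounds, which are best spent at the stable point.

\subsection{Related Work}

\paragraph{Performative prediction}
Repeated retraining was introduced in \cite{perdomo} and extended to games in \cite{narang}. Li et al.\ \cite{li} proved the central limit theorem for a fixed round, and \cite{zhz}, the closest work to ours, extended it to games and added the convolution theorem. Gao et al.\ \cite{gao} develop fixed-round inference further and cover repeated gradient descent. Both \cite{li} and \cite{gao} deploy perturbed parameters to estimate $\nabla f$, as we do.

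Other work targets $\theta_{PS}$. Cutler, D\'iaz and Drusvyatskiy \cite{cutler} identified $\Sigma_{PS}$ and proved that it is locally minimax over adaptive procedures. Mahrous and Di Pietro \cite{mahrous} obtain near-parametric rates by averaging retrained models after a logarithmic burn-in, and Farina and Perdomo \cite{farina} study the number of deployments needed to find stable mixtures. When $t/\log N\to\infty$, the targets $\theta_t$ and $\theta_{PS}$ are statistically indistinguishable, and our bound agrees with \cite{cutler}. To our knowledge, the horizon $t_*$, the count $F$, and the optimality of ERR against unrestricted deployments are new.

\paragraph{Adaptive experiments}
Efficiency theory for adaptive designs appears in \cite{armstrong,hirano,lisl}. Our lower bound combines the van Trees inequality \cite{gill} with a two-point argument based on bump functions \cite{tsybakov}. It uses tilted distributions in the manner of \cite{duchi,cutler}, and the invariant cone argument of hyperbolic dynamics \cite{katok}. Our estimator first localizes and then fits a local polynomial, an idea used in \cite{belitser} to locate the maximum of a regression function.

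\subsection{Notation and Definitions}

We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for a closed ball, $\Pi_\Theta$ for the projection onto $\Theta$, $\mathcal N_\Theta$ for the normal cone, and $g^{\circ k}$ for the $k$-fold iterate of $g$. Let $\|u\|_{C^1}=\sup\|u\|+\sup\|\nabla u\|$. For $s>1$, put $p=\lceil s\rceil-1$ and $\kappa=\min\{s-1,1\}$. The norm $\|u\|_{C^s}$ is the sum of the suprema of the derivatives of order at most $p$ and the $(s-p)$-H\"older constant of the $p$-th derivative.

Limits are taken as $N\to\infty$, with $t=t_N\ge1$ and the dimension fixed. We write $a\sim a'$ if $a/a'\to1$, and $a\asymp a'$ if $a/a'$ is bounded above and away from zero. Positive constants $c,C$ do not depend on $N$, on $t$, or on the round.

\section{Preliminaries}

\subsection{Problem Setup}

There are $m$ players with joint parameter in a convex set $\Theta=\prod_i\Theta_i\subset\R^d$. Deploying $x\in\Theta$ produces data $Z=(Z^1,\dots,Z^m)\in\mathcal Z$ with law $\D(x)=\prod_i\D_i(x)$. Let $G_i(y,Z^i)=\nabla_i\ell_i(y,Z^i)$ be the gradient of player $i$'s loss in that player's own parameter. Put $G=(G_1,\dots,G_m)$ and $G_x(y)=\E_{\D(x)}G(y,Z)$.

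\begin{assumption}\label{asm:admissible}
The distribution map is \emph{admissible}:
\begin{enumerate}
\item (Sensitivity) $W_1(\D_i(x),\D_i(x'))\le\epsilon_i\|x-x'\|$, where $W_1$ is the Wasserstein-1 distance.
\item (Strong monotonicity) $\langle G_x(y)-G_x(y'),y-y'\rangle\ge\alpha\|y-y'\|^2$ for some $\alpha>0$.
\item (Lipschitz continuity) $G_i(y,\cdot)$ is $\beta_i$-Lipschitz.
\item (Compatibility) $\gamma:=\big(\sum_i(\beta_i\epsilon_i/\alpha)^2\big)^{1/2}<1$.
\end{enumerate}
\end{assumption}

\subsection{Performatively Stable Equilibria and Repeated Retraining}

The retraining map $f(x)=\mathrm{sol}(x)$ is the solution $y$ of $0\in G_x(y)+\mathcal N_\Theta(y)$. Under Assumption~\ref{asm:admissible} it is a $\gamma$-contraction \cite{narang}, with fixed point $\theta_{PS}$. Given a known $\theta_0$, let $\theta_j=f^{\circ j}(\theta_0)$. Define
\[
V(x)=\nabla G_x(f(x)),\qquad H(x)=\Cov_{\D(x)}G(f(x),Z),\qquad \Omega(x)=V(x)^{-1}H(x)V(x)^{-\top}.
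\]

\begin{assumption}\label{asm:smooth}
The following conditions hold.
\begin{enumerate}
\item (Compactness) $\Theta\times\mathcal Z$ is compact, and $G$ and $\nabla_yG$ are Lipschitz on it.
\item (Interior solutions and nonsingular noise) $f(x)\in\operatorname{int}\Theta$ and $H(x)\succ0$ for all $x$.
\item (Smoothness) $\|f\|_{C^s}<\infty$ for a known $s>1$.
\end{enumerate}
\end{assumption}

The efficiency theorem of \cite{zhz} also uses compactness, twice differentiable losses, interior iterates and the Jacobian of $f$. We additionally impose Lipschitz or H\"older continuity on these derivatives, and we require part 2 on all of $\Theta$.

Let $J=\nabla f(\theta_{PS})$, with spectral radius $\rho$. Let $\Phi_j=\nabla f(\theta_{t-1})\cdots\nabla f(\theta_{j+1})$, with $\Phi_{t-1}=I$. The covariances of \cite{zhz} and \cite{cutler} are, respectively,
\[
\Sigma_t=\sum_{j=0}^{t-1}\Phi_j\Omega(\theta_j)\Phi_j^\top,\qquad \Sigma_{PS}=(I-J)^{-1}\Omega(\theta_{PS})(I-J)^{-\top}.
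\]
The next assumption is needed only for the refinements of our main theorem. It says that the trajectory converges at the rate given by its linearization.

\begin{assumption}[Nondegenerate trajectory]\label{asm:nondeg}
We have $\rho>0$, $\sup_k\rho^{-k}\|J^k\|<\infty$, and $\inf_j\rho^{-j}\|\theta_j-\theta_{PS}\|>0$.
\end{assumption}

\begin{definition}[Local neighborhood]
Fix any $\eta>0$ and let $\nu_N=e^{-\sqrt{\log N}}$. The class $\U$ consists of the product maps $\tilde\D$ that are admissible, for some constants, and satisfy
\[
\sup_xd_{\rm TV}(\tilde\D(x),\D(x))\le\nu_N,\qquad \|\tilde f-f\|_{C^1}\le\nu_N,\qquad \|\tilde f-f\|_{C^s}\le\eta .
\]
A tilde marks a quantity computed under $\tilde\D$.
\end{definition}

\section{Stable Equilibria}

\subsection{Track-and-Pool Retraining}

Given $n$ observations from a deployment $x$, the \textit{response} $\hsol_n(x)$ is a measurably chosen solution $y$ of
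\[
0\in\frac1n\sum_{i=1}^nG(y,Z_i)+\mathcal N_\Theta(y).
\]
A solution exists because $\Theta$ is compact and convex. ERR is the recursion $\hat\theta_0=\theta_0$, $\hat\theta_{j+1}=\hsol_N(\hat\theta_j)$.

Our procedure, \textit{Track-and-Pool Retraining} (TPR), follows ERR until the rest of the trajectory can be computed from a local polynomial. It then spends almost all remaining rounds on the constant term of that polynomial.

Let $b=N^{-1/(2s)}$ and $M=\binom{p+d}{d}$. Fix nodes $\zeta_1,\dots,\zeta_M\in B(0,1)$ at which interpolation by polynomials of degree at most $p$ is uniquely solvable. The subroutine $\mathrm{Fit}(x)$ uses $M$ rounds. It returns the $\R^d$-valued polynomial $P$ of degree at most $p$ with
\[
P(x+b\zeta_i)=\hsol_N\big(\Pi_\Theta(x+b\zeta_i)\big),\qquad i=1,\dots,M.
\]

\begin{algorithm}[H]
\caption{Track-and-Pool Retraining}
\begin{algorithmic}
\State{\bf Input:} $\theta_0$, $t$, $N$, $s$, and optionally a number $\varrho\in(0,1)$.
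\State{\bf Output:} An estimator $\check\theta_t$ of $\theta_t$.
\State{\bf Step 1:} Run ERR. Let $\hat\rho_j=\varrho$ if $\varrho$ is supplied. Otherwise let $\hat\rho_j=\|\hat\theta_j-\hat\theta_{j-1}\|^{1/j}$ (the \textit{data-driven} version). Stop at the first $j\ge\sqrt t$ for which $k=t-j$ satisfies $k>2M+\lceil k^{2/3}\rceil$ and
\begin{equation}\label{eq:stop}
\hat\rho_j^{\,t+(s-1)j}\le N^{-1/2}\exp(-k^{2/3}).
\end{equation}
Call this index $\tau$ and put $k=t-\tau$. If there is none, return $\hat\theta_t$.
\State{\bf Step 2:} Let $z_0=\hat\theta_\tau$, and let $\hat J_0$ be the Jacobian of $\mathrm{Fit}(z_0)$ at $z_0$. Take $\lceil k^{2/3}\rceil$ steps
\[
z_{i+1}=\Pi_\Theta\Big(z_i+(I-\hat J_0)^{\dagger}\big(\hsol_N(z_i)-z_i\big)\Big),
\]
where $\dagger$ is the pseudoinverse. Call the last point $z$.
\State{\bf Step 3:} Let $P=\mathrm{Fit}(z)$. Deploy $z$ in all remaining rounds, pool their $n$ observations, and let $\bar Y=\hsol_n(z)$.
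\State{\bf Step 4:} Let $\hat f(y)=\bar Y+P(y)-P(z)$. Return $\check\theta_t=(\Pi_\Theta\circ\hat f)^{\circ k}(\hat\theta_\tau)$.
\end{algorithmic}
\end{algorithm}

We call the horizon \textit{long} if $t>(\log N)^{3/2}$. In that case TPR first groups the rounds into $t'=\lfloor(\log (Nt))^{5/4}\rfloor$ blocks of $N'=N\lfloor t/t'\rfloor$ observations. It then runs with $(N',t')$ in place of $(N,t)$ and with $\tau=\lceil\sqrt{t'}\rceil$.

\subsection{Consistency and Asymptotic Normality}

We first record that the fixed-round covariance describes the risk of ERR at all horizons.

\begin{proposition}\label{prop:err}
Under Assumptions~\ref{asm:admissible} and~\ref{asm:smooth}, uniformly over $t\ge1$ and $\tilde\D\in\U$,
\[
N\,\E_{\tilde\D}(\hat\theta_t-\tilde\theta_t)(\hat\theta_t-\tilde\theta_t)^\top=\Sigma_t+o(1),\qquad cI\preceq\Sigma_t\preceq CI.
\]
\end{proposition}

Write $t_*(\varrho)$ and $F(\varrho)$ for the quantities in \eqref{eq:horizon} with $\varrho$ in place of $\rho$.

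\begin{theorem}[Consistency and Asymptotic Normality]\label{thm:clt}
Suppose Assumptions~\ref{asm:admissible} and~\ref{asm:smooth} hold, and consider either setting:
\begin{enumerate}
\item[(a)] Assumption~\ref{asm:nondeg} holds and TPR is data-driven. Put $\varrho=\rho$.
\item[(b)] TPR is supplied with some $\varrho\in(\rho,1)$.
\end{enumerate}
If $t-t_*(\varrho)\to\infty$, then along every sequence $\tilde\D\in\U$,
\[
\sqrt{NF(\varrho)}\,(\check\theta_t-\tilde\theta_t)\xrightarrow{d}\mathsf N(0,\Sigma_{PS}),
\]
and the second moment matrices converge to $\Sigma_{PS}$. In setting (a), if $t-t_*\to-\infty$, then $\check\theta_t$ equals the ERR estimator with probability $1-o(1/N)$, uniformly over $\U$.
\end{theorem}

\subsubsection{Numerical Estimation of Covariance}

Let $\hat V$ and $\hat H$ be the averages of $\nabla_yG(\bar Y,Z)$ and $G(\bar Y,Z)G(\bar Y,Z)^\top$ over the pooled sample, and set
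\[
\hat\Sigma=(I-\nabla P(z))^{-1}\hat V^{-1}\hat H\hat V^{-\top}(I-\nabla P(z))^{-\top}.
\]
This requires no model for $\D$ and no further deployments.

\begin{corollary}\label{cor:cover}
In either setting of Theorem~\ref{thm:clt}, if $t-t_*(\varrho)\to\infty$, then $\hat\Sigma\xrightarrow{P}\Sigma_{PS}$ and
\[
n(\check\theta_t-\tilde\theta_t)^\top\hat\Sigma^{-1}(\check\theta_t-\tilde\theta_t)\xrightarrow{d}\chi^2_d .
\]
\end{corollary}

\subsection{Efficiency}

\begin{definition}[Local minimax risk]
A \textit{procedure} chooses deployments $X_0,\dots,X_{t-1}\in\Theta$, each as a measurable function of the earlier data and an independent random seed. After each choice it receives $N$ independent observations from $\tilde\D(X_j)$. It then returns an estimator $T$. For a fixed matrix $Q\succ0$, let
\[
\mathcal R_{N,t}=\inf_{\text{procedures}}\ \sup_{\tilde\D\in\U}\E_{\tilde\D}\,(T-\tilde\theta_t)^\top Q\,(T-\tilde\theta_t).
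\]
The procedures in the infimum may depend on the center $\D$.
\end{definition}

\begin{theorem}[Exact Minimax Risk]\label{thm:main}
Suppose Assumptions~\ref{asm:admissible} and~\ref{asm:smooth} hold.
\begin{enumerate}
\item If $t$ is bounded, or if $\rho>0$ and $\limsup t/t_*<1$, then
\begin{equation}\label{eq:before}
\mathcal R_{N,t}\sim\frac{\tr(Q\Sigma_t)}{N},
\end{equation}
and ERR attains this risk.
\item If $\rho>0$ and $\liminf t/t_*>1$, then
\begin{equation}\label{eq:after}
\mathcal R_{N,t}\sim\frac{\tr(Q\Sigma_{PS})}{N\min\{t,\frac{s}{s-1}(t-t_*)\}}.
\end{equation}
\item Suppose Assumption~\ref{asm:nondeg} also holds. Then \eqref{eq:before} holds whenever $t-t_*\to-\infty$, and \eqref{eq:after} holds whenever $t-t_*\to+\infty$. Data-driven TPR attains both. If $t-t_*$ is bounded, then $\mathcal R_{N,t}\asymp1/N$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:err}, ERR loses a factor of order $F$ after the horizon. Reanalyzing its data cannot recover all of this loss.

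\begin{corollary}\label{cor:passive}
Suppose Assumptions~\ref{asm:admissible}--\ref{asm:nondeg} hold and $t-t_*\to\infty$. Every procedure that uses the deployments of ERR has maximum risk over $\U$ at least
\[
(1-o(1))\,\frac{\tr(Q\Sigma_{PS})}{N(t-t_*)}.
\]
When $t\le st_*$, this exceeds $\mathcal R_{N,t}$ by the asymptotic factor $s/(s-1)$.
\end{corollary}

\begin{remark}
Our criterion is local minimax risk in the tradition of \cite{hajek}, on neighborhoods that shrink more slowly than any power of $N$. The lower bounds therefore hold on fixed neighborhoods as well. When $\theta_{t-1}=\theta_{PS}$, part 1 says that no procedure improves on ERR uniformly over $\U$. It does not assert that the convolution theorem of \cite{zhz}, which concerns $N^{-1/2}$-perturbations, extends to that case.
\end{remark}

\begin{remark}
We do not identify the constant inside the transition window, and we treat growing horizons in Theorem~\ref{thm:main} only when $\rho>0$. The results of \cite{zhz} on plug-in Nash equilibria concern a different target and are not addressed here.
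\end{remark}

\section{Special Case: Single-player Performative Prediction}

For $m=1$, ERR is the repeated empirical risk minimization of \cite{li}, and all results apply with $G=\nabla\ell$. If also $d=1$, Assumption~\ref{asm:nondeg} holds exactly when $f'(\theta_{PS})\neq0$ and no iterate equals $\theta_{PS}$. Indeed, the ratios $|\theta_{j+1}-\theta_{PS}|/|\theta_j-\theta_{PS}|$ are then positive and equal to $\rho+O(\gamma^{\kappa j})$.

\begin{example}
Let $\Theta=[-1,1]$, $\ell(y,Z)=(y-Z)^2/2$ and $\theta_0\ne0$. Let $Z=\epsilon x+U$, where $0<\epsilon<1$ and $U$ is bounded and centered with variance $\sigma^2>0$. Take $s=2$ and $Q=1$. Then $t_*=\log N/(4\log(1/\epsilon))$, and
\[
\frac{N\,\mathcal R_{N,t}}{\sigma^2}\sim
\begin{cases}
(1-\epsilon^{2t})/(1-\epsilon^2), & t-t_*\to-\infty,\\[2pt]
1/\big(2(1-\epsilon)^2(t-t_*)\big), & t-t_*\to\infty,\ t\le2t_*,\\[2pt]
1/\big((1-\epsilon)^2t\big), & t\ge2t_*.
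\end{cases}
\]
The risk of ERR is given by the first line in all three regimes.
\end{example}

\appendix
\section{Theoretical proofs}

Throughout, Assumptions~\ref{asm:admissible} and~\ref{asm:smooth} hold, $N$ is large, and $\bar\gamma=(1+\gamma)/2$. The definition of $\U$ gives the following facts, uniformly over $\tilde\D\in\U$. The map $\tilde G_x$ is $\alpha/2$-strongly monotone. The map $\tilde f$ is a $\bar\gamma$-contraction with $\|\tilde f\|_{C^s}\le C$, and its range stays at distance at least $c$ from $\partial\Theta$. Moreover,
\[
\sup_x\|\tilde\Omega(x)-\Omega(x)\|+\sup_j\|\tilde\theta_j-\theta_j\|\le C\nu_N.
\]
By sensitivity $\Omega$ is Lipschitz, and by compactness $\Omega\succeq cI$. Since $\Phi_{t-1}=I$ and $\|\Phi_j\|\le\gamma^{t-1-j}$, we have $cI\preceq\Sigma_t\preceq CI$.

\subsection{Responses and iterates}

\begin{lemma}\label{lem:response}
Let $\tilde\D\in\U$, $x\in\Theta$, $n\ge N$ and $\xi=\hsol_n(x)-\tilde f(x)$. Then $\Prob(\|\xi\|>\lambda)\le Ce^{-cn\lambda^2}$ for all $\lambda>0$. Also $\|\xi-\xi^{\rm lin}\|_{L^2}\le C/n$, where
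\[
\xi^{\rm lin}=-\tilde V(x)^{-1}\frac1n\sum_{i=1}^nG(\tilde f(x),Z_i)
\]
has mean zero and covariance $\tilde\Omega(x)/n$.
\end{lemma}

\begin{proof}
Let $\hat G(y)=n^{-1}\sum_iG(y,Z_i)$ and $y_0=\tilde f(x)$. Since $y_0$ is interior, $\E\hat G(y_0)=0$. Apply Hoeffding's inequality to the Lipschitz function $\nabla\hat G$ on a fixed finite net. Outside an event of probability $Ce^{-cn}$, this shows that $\hat G$ is $\alpha/4$-strongly monotone. The variational inequality then gives
\[
\tfrac\alpha4\|\xi\|^2\le\langle\hat G(y_0+\xi)-\hat G(y_0),\xi\rangle\le\|\hat G(y_0)\|\,\|\xi\|.
\]
Hoeffding's inequality for $\hat G(y_0)$ and the boundedness of $\Theta$ yield the tail bound. In particular, the response is interior with probability at least $1-Ce^{-cn}$. In that case
\[
0=\hat G(y_0)+\tilde V(x)\xi+\big(\nabla\hat G(y_0)-\tilde V(x)\big)\xi+O(\|\xi\|^2).
\]
The last two terms are $O(1/n)$ in $L^2$ by the Cauchy--Schwarz inequality.
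\end{proof}

\begin{lemma}\label{lem:iterates}
Suppose $\rho>0$. There are a unit vector $v$ and $R_0>0$ such that the following holds for each $\iota\in(0,1)$, all large $N$, and all $g$ with $\|g-f\|_{C^1}\le\nu_N$.
\begin{enumerate}
\item[(a)] For all $k$, the map $g^{\circ k}$ is $C_\iota\rho^{(1-\iota)k}$-Lipschitz.
\item[(b)] If $x,x'\in B(\theta_{PS},R_0)$ and $x-x'\in\R v$, then for all $k$,
\[
\|g^{\circ k}(x)-g^{\circ k}(x')\|\ge c_\iota\rho^{(1+\iota)k}\|x-x'\|.
\]
\item[(c)] Let $x_g$ be the fixed point of $g$. Under Assumption~\ref{asm:nondeg}, $c\rho^j\le\|g^{\circ j}(\theta_0)-x_g\|\le C\rho^j$ for $j\le(\log N)^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g^{\circ k}(x)-g^{\circ k}(x')=A_{k-1}\cdots A_0(x-x')$, where $A_i$ is the average of $\nabla g$ over the segment joining the $i$-th iterates. If $x,x'\in B(\theta_{PS},R)$, this segment lies within $\bar\gamma^iR+C\nu_N$ of $\theta_{PS}$. Hence
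\begin{equation}\label{eq:Ai}
\|A_i-J\|\le C(\bar\gamma^iR+\nu_N)^\kappa .
\end{equation}

(a) Choose a norm in which $J$ has operator norm below $\rho^{1-\iota}$. By \eqref{eq:Ai}, so do all but a bounded number of the $A_i$.

(b) Split $\R^d=S\oplus S'$ into the $J$-invariant subspaces for the eigenvalues of modulus $\rho$ and of smaller modulus. There are norms and constants $\rho_1>\rho_2>0$ with $|Jy|\ge\rho_1|y|$ on $S$ and $|Jy'|\le\rho_2|y'|$ on $S'$. For small $R_0$ and large $N$, \eqref{eq:Ai} shows that each $A_i$ preserves the cone $\{y+y':|y'|\le|y|\}$. On this cone it multiplies $|y|$ by at least $\rho_2$. Take $v\in S$.

Given $\iota$, choose a second norm on $S$ in which $J$ multiplies lengths by more than $\rho^{1+\iota}$. By \eqref{eq:Ai}, all but a bounded number of the $A_i$ multiply the second norm of the $S$-component of a cone vector by at least $\rho^{1+\iota}$. This proves (b).

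(c) The norm $|y|=\sup_k\rho^{-k}\|J^ky\|$ satisfies $|J|\le\rho$. Take $x=\theta_0$ and $x'=x_g$. Since $\nu_N^\kappa(\log N)^{3/2}\to0$, \eqref{eq:Ai} shows that a product of $k\le(\log N)^{3/2}$ consecutive $A_i$ has norm at most $C\rho^k$. The matrices $A_i$ for $g$ and for $f$ differ by $O(\nu_N^\kappa)$. Replacing them one at a time gives
\[
\big\|(g^{\circ j}(\theta_0)-x_g)-(\theta_j-\theta_{PS})\big\|\le Cj\nu_N^\kappa\rho^j=o(\rho^j).
\]
Assumption~\ref{asm:nondeg} now gives the lower bound.
\end{proof}

\subsection{Upper bounds}

\subsubsection{Proof of Proposition~\ref{prop:err}}

Let $e_j=\hat\theta_j-\tilde\theta_j$, and let $\xi_j$ be the error of the response at $\hat\theta_j$. Contraction and Lemma~\ref{lem:response} give
\begin{equation}\label{eq:err}
\|e_{j+1}\|\le\bar\gamma\|e_j\|+\|\xi_j\|,\qquad \sup_j\|e_j\|_{L^4}\le CN^{-1/2}.
\end{equation}
Hence $e_{j+1}=\nabla\tilde f(\tilde\theta_j)e_j+\xi^{\rm lin}_j+O_{L^2}(N^{-(1+\kappa)/2})$. Summing a geometric series,
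\[
e_t=\sum_{j<t}\tilde\Phi_j\xi_j^{\rm lin}+O_{L^2}(N^{-(1+\kappa)/2}).
\]
The $\xi_j^{\rm lin}$ are martingale differences with covariance $\E\tilde\Omega(\hat\theta_j)/N=(\Omega(\theta_j)+o(1))/N$. Also $\|\tilde\Phi_j-\Phi_j\|\le C(t-j)\bar\gamma^{t-j}\nu_N^\kappa$. These bounds are uniform, and the claim follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:clt}}

By passing to subsequences, assume that the horizon is long for all $N$ or for none. For a long horizon,
\[
F(\varrho)=t,\qquad N't'\sim Nt,\qquad t'/\log N'\to\infty,\qquad t'\le(\log N')^{3/2}.
\]
Also $\|\tilde\theta_{t'}-\tilde\theta_t\|\le C\bar\gamma^{t'}=o((Nt)^{-1/2})$. It therefore suffices to analyze the blocked problem. In this case we rename $(N',t')$ as $(N,t)$ and set $\varrho=\bar\gamma$ in the analysis. The radius $\nu_N$ keeps its original value, and we use only that it tends to zero.

In all cases we now have $t\le(\log N)^{3/2}$. Within this proof, $t_*$ and $F$ stand for $t_*(\varrho)$ and $F(\varrho)$, so that $\varrho^{t_*}=b$ and $b^s=N^{-1/2}$.

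Let $\lambda_N=N^{-1/2}\log N$. Let $\mathcal E_0$ be the event that every response other than $\bar Y$ has error at most $\lambda_N$. Let $\mathcal E$ be the event that this also holds for $\bar\xi=\bar Y-\tilde f(z)$, if Step 3 is reached. Lemma~\ref{lem:response}, applied conditionally on the past, gives $\Prob(\mathcal E^c)\le Cte^{-c\log^2N}$. Since $\Theta$ is bounded, $\mathcal E^c$ is negligible in every claim.

\paragraph{The stopping time.}
We show that if $t-t_*\to\infty$, then uniformly on $\mathcal E_0$,
\begin{equation}\label{eq:tau}
k=t-\tau\sim F,\qquad \varrho^{\,t+(s-1)\tau}\le b^s\exp(-k^{2/3}/2).
\end{equation}
For a long horizon this is immediate. Otherwise put $L=\log(1/\varrho)$ and $F_0=\frac s{s-1}(t-t_*)$.

In setting (a), the ratio $\|\tilde\theta_j-\tilde\theta_{j-1}\|/\|\tilde\theta_{j-1}-\tilde\theta_{PS}\|$ lies in $[1-\bar\gamma,2]$. On $\mathcal E_0$, \eqref{eq:err} gives $\|e_j\|\le C\lambda_N=o(b)$. Lemma~\ref{lem:iterates}(c) therefore gives $\|\hat\theta_j-\hat\theta_{j-1}\|\asymp\rho^j$ for $j\le t_*$, that is, $\log(1/\hat\rho_j)=L+O(1/j)$. In setting (b) this last relation holds with no error.

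For $j\ge\sqrt t$ and $k=t-j$, we have $t/j\le1+\sqrt k$. Thus, for $\sqrt t\le j\le t_*$, the logarithm of \eqref{eq:stop} reads
\begin{equation}\label{eq:stoplog}
L(s-1)(F_0-k)\ge k^{2/3}+O(1+\sqrt k).
\end{equation}
The right side is bounded below. If $t-t_*\to-\infty$, the left side tends to $-\infty$ uniformly in $k$, so TPR never stops on $\mathcal E_0$. This proves the last assertion of the theorem.

Suppose $t-t_*\to\infty$, and let $j^\circ=\lceil\max\{\sqrt t,\ t-F_0+F_0^{3/4}\}\rceil$. Since $t-F_0=t_*-F_0/s$ and $\sqrt t=o(t_*)$, we have $j^\circ\le t_*$. Moreover $t-j^\circ\sim F\to\infty$, and \eqref{eq:stoplog} holds at $j^\circ$. Hence $\tau\le j^\circ$ and $k\ge(1-o(1))F$. Applying \eqref{eq:stoplog} at $\tau$ gives $L(s-1)(F_0-k)\ge k^{2/3}/2$. This is the second claim in \eqref{eq:tau}. It also gives $k\le\min\{t,F_0\}=F$, which completes the first.

\paragraph{Local bounds.}
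From now on we work on $\mathcal E$, with $t-t_*\to\infty$. Let $\omega=\exp(-t^{2/5})$ and $B_\omega=B(\tilde\theta_{PS},\omega)$. Then $\omega=N^{-o(1)}$ and $\varrho^\tau=o(\omega)$. We use two facts:
\begin{enumerate}
\item[(i)] $\|\tilde\theta_j-\tilde\theta_{PS}\|\le C\varrho^j$ for $j\le t$.
\item[(ii)] A product of $i\le t$ matrices, each within $O((\omega+\nu_N)^\kappa)$ of $J$, has norm at most $C\varrho^i$.
\end{enumerate}
For a long horizon, both follow from $\|\nabla f\|\le\gamma<\varrho$. In setting (b), both follow from a norm with $|J|<\varrho$, using \eqref{eq:Ai} for (i). In setting (a), fact (i) is Lemma~\ref{lem:iterates}(c). Fact (ii) follows from the norm with $|J|\le\rho$, because $t(\omega+\nu_N)^\kappa\to0$. In particular, $\hat\theta_\tau$ and all $\tilde\theta_j$ with $j\ge\tau$ lie in $B_\omega$.

Consider $P=\mathrm{Fit}(x)$ with $x\in B_\omega$. Let $\Xi$ be $b^s$ plus the sum of the norms of its $M$ response errors. Then $\Xi\le C\lambda_N$ on $\mathcal E$, and $\|\Xi\|_{L^2}\le CN^{-1/2}$.

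Let $T_x$ be the Taylor polynomial of degree $p$ of $\tilde f$ at $x$. The polynomial $\zeta\mapsto(P-T_x)(x+b\zeta)$ is $O(\Xi)$ at the nodes, so its coefficients are $O(\Xi)$. For $y\in B_\omega$ and $w=\|y-x\|/b$, Taylor's theorem then gives
\begin{align}
\|(P-\tilde f)(y)-(P-\tilde f)(x)\|&\le C\Xi(w+w^p)+Cb^sw^s\le C\Xi(w+w^s),\label{eq:fit0}\\
\|\nabla P(y)-\nabla\tilde f(y)\|&\le C\Xi b^{-p}+C\|y-x\|^{s-1}\le C\omega^\kappa .\label{eq:fit1}
\end{align}
The last step uses $\Xi b^{-p}\le Cb^{s-p}\log N$ and $s>p$.

\paragraph{Localization.}
By \eqref{eq:fit1}, $I-\hat J_0$ has a bounded inverse. If $z_i\in B_\omega$ and its response has error $\xi$, the update before projection differs from $\tilde\theta_{PS}$ by
\[
(I-\hat J_0)^{-1}\big[\tilde f(z_i)-\tilde\theta_{PS}-\hat J_0(z_i-\tilde\theta_{PS})+\xi\big].
\]
This has norm at most $C\omega^\kappa\|z_i-\tilde\theta_{PS}\|+C\lambda_N$. So all $z_i$ stay in $B_\omega$, and the projection is inactive. Since $t+(s-1)\tau=k+s\tau$, \eqref{eq:tau} gives $\varrho^\tau\le b\varrho^{-k/s}$. Therefore
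\begin{equation}\label{eq:z}
\|z-\tilde\theta_{PS}\|\le C(C\omega^\kappa)^{k^{2/3}}\,b\varrho^{-k/s}+C\lambda_N\le b/k .
\end{equation}
Here we used $t^{2/5}k^{2/3}\ge k^{16/15}$, $k\to\infty$, and $k\lambda_N/b\to0$.

\paragraph{Extrapolation.}
Write $\hat f=\tilde f+\bar\xi+\varepsilon$, where $\varepsilon(y)=(P-\tilde f)(y)-(P-\tilde f)(z)$. By \eqref{eq:fit1}, $\hat f$ is a $\bar\gamma$-contraction on $B_\omega$. By \eqref{eq:fit0} and \eqref{eq:z}, it moves the center of $B_\omega$ by $O(\lambda_N)=o(\omega)$. Hence it maps $B_\omega$ into itself, and the projection in Step 4 is inactive.

Let $A_j$ be the average of $\nabla\hat f$ between $\hat f^{\circ(j-\tau)}(\hat\theta_\tau)$ and $\tilde\theta_j$, and let $\Psi_j=A_{t-1}\cdots A_{j+1}$. Then
\[
\check\theta_t-\tilde\theta_t=\Psi_{\tau-1}e_\tau+\sum_{j=\tau}^{t-1}\Psi_j\big(\bar\xi+\varepsilon(\tilde\theta_j)\big).
\]
Each $A_j$ is within $O((\omega+\nu_N)^\kappa)$ of $J$. By (ii), $\|\Psi_j\|\le C\varrho^{t-j}$, and so $\sum_j\Psi_j=(I-J)^{-1}+o(1)$. By (i) and \eqref{eq:z}, $\|\tilde\theta_j-z\|/b\le C\varrho^j/b+1/k$. Thus \eqref{eq:fit0} gives
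\[
\sum_{j=\tau}^{t-1}\|\Psi_j\varepsilon(\tilde\theta_j)\|\le C\Xi\Big(\frac{k\varrho^t}{b}+\frac{\varrho^{\,t+(s-1)\tau}}{b^s}+\frac1k\Big)\le\frac{C\Xi}{k}.
\]
The last step uses \eqref{eq:tau}, which also implies $(\varrho^t/b)^s\le\varrho^{(s-1)k}$. For the analysis, continue ERR beyond $\tau$ on auxiliary data. We obtain
\[
\big\|\check\theta_t-\tilde\theta_t-(I-J)^{-1}\bar\xi\big\|\le o(1)\|\bar\xi\|+\frac{C\Xi}{F}+C\sum_{j\le t-F/2}\varrho^{t-j}\|e_j\|.
\]
By \eqref{eq:err}, the last two terms have $L^2$ norm $O(N^{-1/2}/F)=o((NF)^{-1/2})$.

Finally, condition on the history before the pooled rounds. This history determines $\mathcal E_0$, $z$ and $n$. On $\mathcal E_0$ we have $n\sim NF$ and $\tilde\Omega(z)\to\Omega(\theta_{PS})$, uniformly. Lemma~\ref{lem:response} and the central limit theorem for bounded summands give $\sqrt{NF}\,\bar\xi\xrightarrow{d}\mathsf N(0,\Omega(\theta_{PS}))$, with convergence of second moments. The theorem follows. \qed

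\subsubsection{Proof of Corollary~\ref{cor:cover}}

The preceding proof shows that $n/(NF(\varrho))\to1$, $\nabla P(z)\to J$, and $z,\bar Y\to\theta_{PS}$, all in probability. Since $G$ and $\nabla_yG$ are bounded and Lipschitz, the conditional law of large numbers gives $\hat V\to V(\theta_{PS})$ and $\hat H\to H(\theta_{PS})$ in probability. Slutsky's lemma completes the proof. \qed

\subsection{Lower bounds}

Fix a sequence of procedures. Every lower bound we claim is $O(1/N)$. By passing to subsequences, we may therefore assume that
\begin{equation}\label{eq:accurate}
\sup_{\tilde\D\in\U}\E_{\tilde\D}\|T-\tilde\theta_t\|^2\le C/N,
\end{equation}
and that either $t$ is constant, or $t\to\infty$ and $\rho>0$.

\subsubsection{Perturbations of the distribution map}

\begin{lemma}\label{lem:tilt}
Suppose $\|u\|_{C^1}=o(\nu_N)$ and $\|u\|_{C^s}\le\eta$. There is a map $\D^u\in\U$ whose retraining map is $f+u$. The law $\D^u(x)$ depends on $u$ only through $u(x)$. Its density with respect to $\D(x)$ is positive and continuously differentiable in $u(x)$, with Fisher information $\Omega(x)^{-1}+o(1)$ uniformly in $x$.
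\end{lemma}

\begin{proof}
Put $y=f(x)+u(x)$. Let $\mu_i$ and $H_i$ be the mean and covariance of $G_i(y,Z^i)$ under $\D_i(x)$. Give $\D_i^u(x)$ the density
\[
q_i(x,z)=1-\mu_i^\top H_i^{-1}\big(G_i(y,z)-\mu_i\big)
\]
with respect to $\D_i(x)$. It integrates to one, and under it $G_i(y,Z^i)$ has mean zero.

Since $G_x(f(x))=0$, we have
\[
\mu_i=\Big[\int_0^1\E_{\D_i(x)}\nabla_yG_i\big(f(x)+\lambda u(x),Z^i\big)\,d\lambda\Big]u(x).
\]
By sensitivity and Assumption~\ref{asm:smooth}, the bracket and $H_i^{-1}$ are bounded and Lipschitz in $x$. Hence $q_i-1$ has supremum and Lipschitz constant $O(\|u\|_{C^1})$ in $(x,z)$. This gives positivity, the total variation bound, and strong monotonicity with constant $\alpha-o(1)$. In particular, the retraining map is $f+u$.

Let $\varphi$ be 1-Lipschitz and vanish at a fixed data point. Then $x\mapsto\int\varphi\,(q_i(x,\cdot)-1)\,d\D_i(x)$ is $O(\|u\|_{C^1})$-Lipschitz. So $\D_i^u$ is $(\epsilon_i+o(1))$-sensitive, and $\D^u$ is admissible.

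At $u(x)=0$ the score is $-V^\top H^{-1}G(f(x),Z)$, because $H$ is block diagonal. Its covariance is $V^\top H^{-1}V=\Omega(x)^{-1}$. The score is Lipschitz in $u(x)$, uniformly in $(x,z)$, which gives the last claim.
\end{proof}

Consider a $\bar\gamma$-contraction with fixed point $x_*$ and orbit $x_0=\theta_0,x_1,\dots$. Put $r_j=\|x_j-x_*\|$. Since $r_{j+1}\le\bar\gamma r_j$,
\begin{equation}\label{eq:sep}
\|x_j-x_l\|\ge(1-\bar\gamma)\max\{r_j,r_l\}\qquad(j\ne l).
\end{equation}
Fix $0<c_0\le(1-\bar\gamma)/3$. The balls $B_j=B(x_j,c_0r_j)$ with $r_j>0$ are disjoint. None contains $x_*$ or any orbit point other than its center.

Fix a smooth $\phi:\R^d\to[0,1]$ that is supported in $B(0,1)$ and equals one on $B(0,1/2)$. Let $\phi_j(x)=\phi((x-x_j)/(c_0r_j))$. Then $\|\phi_j\|_{C^1}\le C/r_j$ and $\|\phi_j\|_{C^s}\le Cr_j^{-s}$.

If $t\to\infty$, take $v$ and $R_0$ from Lemma~\ref{lem:iterates}, and fix $k_0\ge1$ with $\bar\gamma^{k_0}\operatorname{diam}\Theta<R_0/2$. If $t$ is constant, let $k_0=t$ and let $v$ be any unit vector. The next lemma moves us to a nearby map whose orbit does not collapse. This is what removes the condition $\theta_{t-1}\neq\theta_{PS}$.

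\begin{lemma}\label{lem:prepare}
There is $u_0$ with $\|u_0\|_{C^s}\le C\nu_N^2$ such that the orbit of $f_0=f+u_0$ has the following properties.
\begin{enumerate}
\item[(a)] $r_j\ge N^{-o(1)}$ for $j\le k_0$, and $\sigma_{\min}(\nabla f_0(x_j))\ge N^{-o(1)}$ for $1\le j<k_0$.
\item[(b)] If $t\to\infty$, then $\rho^{j+\Delta}\le r_j\le\rho^{j-\Delta}$ for $j\le2t_*$, where $1\le\Delta=o(\log N)$. Under Assumption~\ref{asm:nondeg}, we may take $\Delta=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make a bounded number of modifications, each of $C^s$ norm $O(\nu_N^2)$. The symbols $x_j,r_j,\phi_j$ always refer to the current map.

One of $f$ and $f+\nu_N^2v$ moves $\theta_0$ by at least $\nu_N^2/2$. Start with that map, so that $r_0\ge\nu_N^2/4$. Next take $j=0,\dots,k_0-1$ in turn. Adding $\nu_N^2r_j^s\phi_jv$ leaves $x_*$ and $x_0,\dots,x_j$ unchanged, and shifts $x_{j+1}$ by $\nu_N^2r_j^sv$. Either with or without this addition, $r_{j+1}\ge\nu_N^2r_j^s/2$. Keep that choice. This gives the first claim in (a).

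If $t\to\infty$, consider the same addition at $j=k_0$, and keep the choice with the larger $r_{j_1}$, where $j_1=\lceil2t_*\rceil$. After time $k_0$ the old orbit avoids $B_{k_0}$, so from then on both candidates are orbits of the modified map. Lemma~\ref{lem:iterates}(b), applied for every $\iota$, gives $r_{j_1}\ge N^{-o(1)}\rho^{j_1}$. By Lemma~\ref{lem:iterates}(a), $r_j\le N^{o(1)}\rho^j$ and $r_{j_1}\le N^{o(1)}\rho^{j_1-j}r_j$, uniformly in $j\le j_1$. This proves the first claim in (b). The second is Lemma~\ref{lem:iterates}(c).

Finally, for $1\le j<k_0$, add $\nu_N^2r_j^s\phi_j(x)O_j(x-x_j)$, where $O_j$ is an orthogonal polar factor of the current Jacobian at $x_j$. This preserves the orbit and the fixed point. It raises every singular value at $x_j$ by $\nu_N^2r_j^s$.
\end{proof}

From now on $x_j,x_*,r_j,B_j,\phi_j$ refer to $f_0$. Fix $\iota\in(0,1)$ with $2\iota<s-1$.

\subsubsection{Forced deployments}

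\begin{lemma}\label{lem:forced}
Suppose \eqref{eq:accurate} holds and $w$ satisfies
\begin{equation}\label{eq:small}
\sup\|w\|\le CN^{-1/2},\qquad \|w\|_{C^1}\le N^{-c},\qquad \|w\|_{C^s}\le\eta/2.
\end{equation}
For $l<t$, let $\pi_l$ be the probability under $\D^{u_0+w}$ that no deployment falls in $B_l$. If $t$ is constant, then $\pi_l\to0$. If $t\to\infty$ and $l\le t_*+O(1)$, then
\begin{equation}\label{eq:miss}
\pi_l\le C\rho^{\,2[(s-1-\iota)(t-l)-s(t-t_*+\Delta)]}+N^{o(1)}\rho^{\,2[st_*-(1+\iota)t]}.
\end{equation}
Both statements are uniform in $w$ and $l$.
\end{lemma}

\begin{proof}
Let $g=f_0+w$ and $y_j=g^{\circ j}(\theta_0)$. Since $r_l\ge N^{-1/(2s)-o(1)}$, we have $\sup_j\|y_j-x_j\|\le CN^{-1/2}=o(r_l)$. Let
\[
a_l=\min\{c_1r_l^s,\ \nu_N^2r_l\},
\]
with $c_1$ a small constant. For $\|a\|\le a_l$, Lemma~\ref{lem:tilt} gives $\D^{u_0+w+\phi_la}\in\U$.

The orbit of $g+\phi_la$ agrees with $(y_j)$ up to time $l$, and then moves to $y_{l+1}+a$. Afterwards it stays within $o(r_l)$ of $(x_j)$, so by \eqref{eq:sep} it never returns to $B_l$. The two targets therefore differ by
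\[
\Gamma=\big\|g^{\circ(t-l-1)}(y_{l+1}+a)-g^{\circ(t-l-1)}(y_{l+1})\big\|.
\]
The two distribution maps agree outside $B_l$. Hence the two laws of the data coincide on the event that $B_l$ is missed. On that event, the squared errors for the two targets sum to at least $\Gamma^2/2$. By \eqref{eq:accurate},
\[
\pi_l\le C/(N\Gamma^2).
\]
It remains to choose $a$.

If $l\ge k_0$, take $a=a_lv$. Lemma~\ref{lem:iterates}(b) gives $\Gamma\ge c\rho^{(1+\iota)(t-l)}a_l$. Substitute $r_l\ge\rho^{l+\Delta}$ and $N=\rho^{-2st_*}$. The two terms defining $a_l$ give the two terms of \eqref{eq:miss}.

If $l<k_0$, let $\sigma=N^{-o(1)}\le1$ be a lower bound for the singular values in Lemma~\ref{lem:prepare}(a). Put $\mu=\min\{a_l,(\nu_N\sigma)^{1/\kappa}\}=N^{-o(1)}$. For $1\le j<k_0$, the Jacobian $\nabla g$ is within $o(\sigma)$ of $\nabla f_0(x_j)$ on $B(y_j,\mu)$. The contraction argument of the inverse function theorem then gives
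\[
g(B(y_j,\mu'))\supset B(y_{j+1},\sigma\mu'/2)\qquad(\mu'\le\mu).
\]
So some $a$ with $\|a\|\le\mu$ satisfies
\[
g^{\circ(k_0-l-1)}(y_{l+1}+a)=y_{k_0}+(\sigma/2)^{k_0}\mu v .
\]
If $t=k_0$ is constant, then $\Gamma=N^{-o(1)}$ and $\pi_l\to0$. If $t\to\infty$, Lemma~\ref{lem:iterates}(b) gives $\Gamma\ge N^{-o(1)}\rho^{(1+\iota)t}$, which yields the second term of \eqref{eq:miss}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bounds.}
Proposition~\ref{prop:err} gives the upper bound in \eqref{eq:before}, and the bound $O(1/N)$ at every horizon. Together with Theorem~\ref{thm:clt}(a), it gives the claims about TPR in part 3. For part 2, apply Theorem~\ref{thm:clt}(b) and let $\varrho\downarrow\rho$. Since $\liminf t/t_*>1$, we have $\liminf_NF(\varrho)/F\to1$.

\paragraph{The information inequality.}
For the lower bounds we use families $\D^{u_0+w_h}$ with $w_h(x)=U(x)h$ and $h\in B(0,K)\subset\R^d$. Here $U$ is matrix valued, and $w_h$ will satisfy \eqref{eq:small}. Let $g=f_0+w_h$, with orbit $(y_j)$ and target $\psi(h)=y_t$. The chain rule gives
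\begin{equation}\label{eq:dpsi}
\nabla\psi(h)=\sum_{j<t}\nabla g(y_{t-1})\cdots\nabla g(y_{j+1})\,U(y_j).
\end{equation}
The deployment rule does not depend on $h$, so the likelihood is a product of the densities in Lemma~\ref{lem:tilt}. Their scores are martingale differences. The Fisher information of all the data is therefore
\begin{equation}\label{eq:info}
\mathcal I(h)=N\,\E_h\sum_{j<t}U(X_j)^\top\big(\Omega(X_j)^{-1}+o(1)\big)U(X_j).
\end{equation}

Give $h$ the prior density proportional to $(1-\|h\|^2/K^2)_+^2$. Its Fisher information is $C_dK^{-2}I$, where $C_d$ depends only on $d$. The van Trees inequality \cite{gill} states that
\begin{equation}\label{eq:vt}
\E(T-\psi)(T-\psi)^\top\succeq(\E\nabla\psi)\big(\E\,\mathcal I+C_dK^{-2}I\big)^{-1}(\E\nabla\psi)^\top .
\end{equation}
To verify it here, let $\mathsf S$ be the score in $h$ of the joint law of $h$ and the data. Integration by parts gives $\E(T-\psi)\mathsf S^\top=\E\nabla\psi$, and $\E\,\mathsf S\mathsf S^\top=\E\,\mathcal I+C_dK^{-2}I$. The matrix Cauchy--Schwarz inequality gives \eqref{eq:vt}. The maximum risk over $\U$ is at least the trace of $Q$ times the left side.

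\paragraph{Before the horizon.}
Here either $t$ is constant, or $t\to\infty$ and $t_*-t-\Delta\to\infty$. In both cases $r_{t-1}/b\to\infty$. Take
\[
U(x)=N^{-1/2}\sum_{j<t}\phi_j(x)\,\Omega(\theta_j)\Phi_j^\top .
\]
The $r_j$ decrease geometrically. Hence $\|w_h\|_{C^s}\le C(b/r_{t-1})^s\to0$ and $\|w_h\|_{C^1}\le Cb^{s-1}$, so \eqref{eq:small} holds. We have $\phi_j(y_j)=1$, $\|\nabla g\|\le\bar\gamma$, and $\nabla g(y_j)=\nabla f(\theta_j)+o(1)$ uniformly. Thus \eqref{eq:dpsi} gives
\[
\nabla\psi=N^{-1/2}(\Sigma_t+o(1)).
\]

Lemma~\ref{lem:forced} gives $\sum_{l<t}\pi_l\to0$. Indeed, when $t\to\infty$, the first terms in \eqref{eq:miss} sum to $O(\rho^{2s(t_*-t-\Delta)})$. There are $O(\log N)$ second terms, each at most $N^{-c}$.

Let $n_j$ be the number of deployments in $B_j$. There are $t$ deployments and $t$ disjoint balls, so $n_j$ is at most one plus the number of missed balls. Hence $\E_hn_j\le1+o(1)$, uniformly in $j$ and $h$.

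On $B_j$ we have $\Omega(x)^{-1}\preceq(1+C_0c_0+o(1))\Omega(\theta_j)^{-1}$, where $C_0$ does not depend on $c_0$. By \eqref{eq:info},
\[
\mathcal I(h)\preceq(1+C_0c_0+o(1))\sum_{j<t}(\E_hn_j)\,\Phi_j\Omega(\theta_j)\Phi_j^\top\preceq(1+C_0c_0+o(1))\,\Sigma_t .
\]
Insert these bounds in \eqref{eq:vt} and use $cI\preceq\Sigma_t\preceq CI$. Letting $N\to\infty$, and then $K\to\infty$ and $c_0\to0$, proves the lower bound in \eqref{eq:before}.

\paragraph{After the horizon.}
Here $(t-t_*)/\Delta\to\infty$. Let $B_*=B(x_*,b)$ and take
\[
U(x)=(NF)^{-1/2}\,\phi\big((x-x_*)/b\big)\,I .
\]
Then $\|w_h\|_{C^s}\le CF^{-1/2}\to0$ and $\|w_h\|_{C^1}\le Cb^{s-1}$, so \eqref{eq:small} holds. By Lemma~\ref{lem:prepare}(b) and the monotonicity of $r_j$, we have $\|y_j-x_*\|\le b/2$ for all $j\ge t_*+\Delta+C$. The number of such $j<t$ tends to infinity, so \eqref{eq:dpsi} gives
\[
\nabla\psi=(NF)^{-1/2}\big((I-J)^{-1}+o(1)\big).
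\]

Consider the set of rounds
\[
\Lambda=\{0\le l<t:\ (s-1-2\iota)(t-l)\ge s(t-t_*+\Delta)\}.
\]
Each $l\in\Lambda$ satisfies $l\le t_*-(t-t_*)/(s-1)$. Hence $r_l/b\ge\rho^{\Delta-(t-t_*)/(s-1)}\to\infty$, and $B_l$ is disjoint from $B_*$.

For $l\in\Lambda$, the first term in \eqref{eq:miss} is at most $C\rho^{2\iota(t-l)}$. If $\Lambda$ is nonempty, it contains $0$, which forces $(1+2\iota)t\le st_*$. Then $t=O(\log N)$, and the second term in \eqref{eq:miss} is at most $N^{-c}$. It follows that $\sum_{l\in\Lambda}\pi_l=O(1)$.

Every visited ball $B_l$ with $l\in\Lambda$ uses a round outside $B_*$. So the expected number of deployments in $B_*$ is at most
\[
t-|\Lambda|+O(1)\le\min\Big\{t,\ \frac{s(t-t_*+\Delta)}{s-1-2\iota}\Big\}+O(1)\le\Big(\frac{s-1}{s-1-2\iota}+o(1)\Big)F .
\]
By \eqref{eq:info},
\[
\mathcal I(h)\preceq\Big(\frac{s-1}{s-1-2\iota}+o(1)\Big)\Omega(\theta_{PS})^{-1}.
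\]
Insert this in \eqref{eq:vt}. Letting $N\to\infty$, and then $K\to\infty$ and $\iota\to0$, proves the lower bound in \eqref{eq:after}.

\paragraph{Inside the window.}
Here $t-t_*$ and $\Delta$ are bounded, so $r_{t-1}\asymp b$. Take $U=N^{-1/2}\phi_{t-1}I$, with $K$ a constant small enough for \eqref{eq:small}. Then $\nabla\psi=N^{-1/2}I$.

Define $\Lambda$ as above. Now $t-|\Lambda|=O(1)$. Since $t\sim t_*$, the second term in \eqref{eq:miss} is at most $N^{-c}$, and again $\sum_{l\in\Lambda}\pi_l=O(1)$. Counting the visits to $B_l$ for $l\in\Lambda\setminus\{t-1\}$ shows that the expected number of deployments in $B_{t-1}$ is $O(1)$. Hence $\mathcal I(h)\preceq CI$, and \eqref{eq:vt} gives the lower bound $c/N$. \qed

\subsubsection{Proof of Corollary~\ref{cor:passive}}

Use the family from the argument after the horizon, with $t-t_*$ in place of $F$. Under Assumption~\ref{asm:nondeg}, $\|y_j-x_*\|\ge2b$ for $j\le t_*-C$. By \eqref{eq:err} and Markov's inequality, each ERR deployment $\hat\theta_j$ in this range falls in $B_*$ with probability at most $C/(Nb^2)=o(1/t_*)$. The expected number of deployments in $B_*$ is therefore at most $t-t_*+O(1)$. So $\mathcal I(h)\preceq(1+o(1))\Omega(\theta_{PS})^{-1}$, and \eqref{eq:vt} with $K\to\infty$ gives the bound. The last claim holds because $F=\frac{s}{s-1}(t-t_*)$ when $t\le st_*$. \qed

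\end{document}
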